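# Linear Speedup of Metropolis Chains Is Optimal Beyond Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Hayes and Yin showed that $nT$ steps of a single-site Metropolis chain on $n$ variables can be simulated in $O(T+\log n)$ distributed rounds, provided that its filters are Lipschitz. We determine when the dependence on $T$ can be improved for the hardcore and Ising models, except at the tree uniqueness threshold itself. Below the threshold, at fixed degree, known mixing results give $O(\log n)$ rounds. We prove that everywhere above it, $\Omega(T)$ rounds are necessary for a worst-case graph and initial state, for all $T\le n/(\Delta\log n)$. This holds with unbounded messages and constant error, even if the algorithm may choose any polynomially bounded number $N\ge nT$ of steps. The constant is independent of the maximum degree $\Delta$ when the ratio of the parameter to its threshold is fixed.

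At fixed degree, the proof shows that these chains evaluate monotone circuits at every non-uniqueness parameter. This gives two further lower bounds. With $O(\log n)$-bit messages, $\Omega(T)$ rounds are needed on networks with $\widetilde O(T^2)$ vertices and logarithmic diameter. On a PRAM, simulation is P-hard, even for the zero-field ferromagnetic Ising model.

## 1 Introduction

The single-site Metropolis chain is a basic method for sampling from a graphical model $\mu$ on a graph $G$ with $n$ vertices and maximum degree at most $\Delta$. Each step picks a uniform vertex, proposes a new value for it, and accepts with a probability that depends on the neighboring values. We write $(X_t)$ for the chain and call $n$ steps one unit of time. Three standard examples follow.

- **Proper $q$-coloring.** A uniform color is proposed, and it is accepted if no neighbor has it.
- **Hardcore model.** Here $\mu(\sigma)\propto\lambda^{|\sigma|}$ on independent sets. With probability $\lambda/(1+\lambda)$ the proposal is "occupied", which is accepted if no neighbor is occupied. Otherwise the vertex is vacated.
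- **Ising model.** Here $\mu(\sigma)\propto\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v)$. A uniform sign is proposed, and the resulting $\sigma'$ is accepted with probability $\min\{1,\mu(\sigma')/\mu(\sigma)\}$.

Feng, Hayes and Yin [FHY21] gave a distributed algorithm on the network $G$ that simulates time $T$ from any initial state in $O(T+\log n)$ rounds. Their Lipschitz condition holds when $q=\Omega(\Delta)$, $\lambda=O(1/\Delta)$ and $|\beta|=O(1/\Delta)$, respectively. Liu and Yin [LY22] extended this linear speedup to general single-site dynamics with bounded influences, and to the PRAM.

A chain that mixes in time $O(\log n)$ need not be run any longer, so the term $T$ can be dropped. The Lipschitz condition, however, reaches well beyond the mixing regime. Is linear speedup the best possible there?

The lower bounds we know of do not answer this. Feng, Sun and Yin [FSY17] proved an $\Omega(\log n)$ bound for distributed sampling, and a bound proportional to the diameter for the hardcore model in non-uniqueness. These concern the stationary distribution, and do not apply to a chain that has not mixed. Machta and Greenlaw [MG96] proved that Metropolis dynamics is P-complete when the update sites and random numbers are part of the input. Moore [Moo97] proved P-completeness at zero temperature. Neither result constrains an algorithm that only has to approximate the *law* of $X_N$ at a fixed positive temperature.

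### 1.1 Our results

An algorithm *simulates time $T$* if its output is within total variation distance $1/4$ of $X_N$, for some $N\in[nT,n^{10}]$ of its choice. Section 2 gives the details. Unless stated otherwise, messages are unbounded.

**Proper colorings.** We begin with an elementary bound.

**Theorem 1.1.** *For every $\delta>0$ there is $c>0$ with the following property. If $6\le q\le(1-\delta)\Delta$ and $T\le n/\Delta$, then on some $n$-vertex graph of maximum degree at most $\Delta$, simulating time $T$ of the coloring chain takes at least $\lfloor cT\rfloor$ rounds.*

**Hardcore and Ising models.** For these models we reach the exact threshold. Let $\theta$ denote $\lambda$ or $|\beta|$. The respective tree uniqueness thresholds are
$$\theta_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}\qquad\text{and}\qquad\theta_c(\Delta)=\operatorname{artanh}\frac1{\Delta-1}.$$

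**Theorem 1.2 (main theorem).** *For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. Let $\Delta\ge3$, let $(1+\delta)\theta_c(\Delta)\le\theta\le\theta_c(\Delta)/\delta$, and let $T\le n/(\Delta\log n)$. Then on some $n$-vertex bipartite graph of maximum degree at most $\Delta$, simulating time $T$ takes at least $\lfloor cT\rfloor$ rounds.*

All these chains satisfy the Lipschitz condition of [FHY21] with constant $O(1/\delta)$. So for $T\ge\log n$ the upper and lower bounds match up to a factor that depends only on $\delta$. Combined with known mixing results, this gives a phase transition.

**Corollary 1.3.** *Fix $\Delta\ge3$ and $\theta>0$. For $\log n\le T\le n/(\Delta\log n)$, the worst-case round complexity of simulating time $T$ is $O(\log n)$ if $\theta<\theta_c(\Delta)$, and $\Theta(T)$ if $\theta>\theta_c(\Delta)$.*

We do not settle the case $\theta=\theta_c(\Delta)$.

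**Small diameter and shared memory.** The graphs in Theorem 1.2 have large diameter, but distance is not the only obstacle.

**Theorem 1.4.** *Fix $\Delta\ge3$ and $\theta>\theta_c(\Delta)$. Hidden constants may depend on both.*

1. *For every large $T$ there is a connected graph of maximum degree at most $\Delta$, with $n=O(T^2\log^4T)$ vertices and diameter $O(\log n)$, on which simulating time $T$ with $O(\log n)$-bit messages takes $\Omega(T)$ rounds.*
2. *Let $0<\varepsilon\le1$. Suppose that a PRAM with polynomially many processors simulates time $T$ in depth $T^{1-\varepsilon}\operatorname{polylog}n$ on all graphs of maximum degree at most $\Delta$. Then Boolean circuits of size $S$ can be evaluated with bounded error in depth $S^{1-\varepsilon}\operatorname{polylog}S$ with polynomially many processors. For $\varepsilon=1$ this gives $\mathrm P\subseteq\mathrm{BPNC}$.*

## 2 Model of Simulation

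An instance consists of $G$, $T$ and an initial configuration $X_0$ that is *legal*, meaning $\mu(X_0)>0$. Vertex $w$ receives $X_0(w)$ and outputs one value. Communication proceeds in synchronous rounds. This is one possible asynchronous schedule, so our bounds apply to the model of [FHY21]. All vertices may know $G$ and share random bits.

The number $N\in[nT,n^{10}]$ may be random. It must be independent of the chain, but its law may depend on the whole instance. The exponent $10$ can be replaced by any larger constant. The algorithm of [FHY21] meets this specification for $T\le n^8$ and large $n$, when it is cut off at its high-probability time bound.

**Observation 2.1.** *Let $\mathcal E$ be an event determined by the values on a vertex set $B$. Let $x,x'$ be legal configurations that agree at all vertices at distance less than $L$ from $B$. Suppose that for every $N\in[nT,n^{10}]$, the probability of $X_N\in\mathcal E$ is at most $0.1$ from $x$ and at least $0.9$ from $x'$. Then simulating time $T$ takes at least $L$ rounds.*

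Indeed, with fewer rounds the output on $B$ has the same law in both cases. It cannot give $\mathcal E$ probability both at most $0.35$ and at least $0.65$.

In proving Theorems 1.1 and 1.2 we may assume $cT\ge1$. Taking $c$ small then makes $T$ and $n$ as large as we need. We pad graphs to $n$ vertices with isolated vertices.

## 3 Technique Overview: *Compute by Relaxing*

We need a medium that stays quiet when left alone, but through which a disturbance travels at constant speed. For colorings, frozen cliques provide one. In the hardcore and Ising models nothing is frozen, and near the threshold the two phases differ only slightly.

We use three levels of construction. Constant-size gadgets from the theory of approximate counting [Sly10, SS14] emulate Ising spins at a very low temperature. Clusters of logarithmically many gadgets, wired by expanders, store bits for polynomial time. This follows the multiplexing idea of von Neumann and Pippenger [vN56, Pip85]. The clusters then form a majority network that encodes a circuit, as in [Moo97].

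The difficulty is that the gadget theorems describe only equilibrium. They do not say how a gadget responds to neighbors that are themselves changing. We avoid this question by using entropy dissipation, in the spirit of [Hol71, GPV88]. Our key inequality says that a cluster of $W$ gadgets that ought to switch, but has not, dissipates relative entropy at rate $\Omega(W)$. A computation involving $s$ clusters has only $O(sW)$ relative entropy to spend, so it finishes in time $O(s)$. The factor $W$ cancels, which makes the bound tight. Monotonicity then shows that the answer persists.

## 4 Chains That Carry Signals

### 4.1 Example: proper colorings

*Proof of Theorem 1.1.* Let $k=\min\{\lfloor q/3\rfloor,\Delta-q+1\}$, so that $k\ge2$ and $k=\Omega_\delta(q)$. Let $L=\max\{10,\lfloor cT\rfloor\}$. Choose disjoint palettes $\Pi_0,\Pi_1,\Pi_2$ of $k$ colors each, indexed modulo 3.

Take layers $0,\dots,2L$ of $k$ vertices each, and join consecutive layers completely. The vertices of layer $j$ *own* the distinct colors of $\Pi_j$. A properly colored $K_q$ never changes. Make layer 0 part of such a clique. Give every layer $j\ge1$ a separate colored $K_q$. Join each vertex of layer $j$ to the vertices of that clique whose colors are neither its own nor in $\Pi_{j-1}$. All degrees are at most $q+k-1\le\Delta$, and there are $O(qL)\le n$ vertices.

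Call a vertex of layer $j$ *displaced* if its color is in $\Pi_{j-1}$. If $j\ge1$, the owner of that color in layer $j-1$ must then be displaced too. Let $x$ give every layer vertex its own color. From $x$, no vertex is ever displaced. Obtain $x'$ by recoloring the clique containing layer 0, so that layer 0 uses $\Pi_2$.

From $x'$, the layers containing a displaced vertex always form an interval $0,\dots,F$. If $F<2L$, the color owned by a displaced vertex of layer $F$ is available to all of layer $F+1$. So $F$ increases by one with probability at least $k/(nq)$. It decreases, by one, with probability at most $1/(nq)$. Since $k/3-1/2\ge k/12$, the function $\Psi=(2/3)^F$ satisfies
$$\mathbb E\Psi_{t+1}\le\Big(1-\frac k{12nq}\Big)\mathbb E\Psi_t+\frac k{12nq}\cdot4\,(2/3)^{2L},$$
where the last term accounts for $F=2L$. For $N\ge12nqL/k$ we get $\mathbb E\Psi_N\le5(2/3)^{2L}$, and hence $\Pr[F<L]\le5(2/3)^L<0.1$. Apply Observation 2.1 to layer $L$. ∎

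### 4.2 Hardcore and Ising chains

Fix $\Delta\ge3$ and $\theta>\theta_c(\Delta)$. We allow the chain to choose each vertex with a common probability $p\ge1/n$, and to idle otherwise. This covers padding by isolated vertices. Let $P$ be its transition matrix.

**Monotone coding.** Our graphs are bipartite, with *even* and *odd* sides. In the hardcore model, write $+$ for an occupied even vertex or a vacant odd vertex, and $-$ otherwise. In the Ising model with $\beta<0$, negate the odd spins.

An edge with even spin $s$ and odd spin $t$ now has weight $\psi(s,t)=\mathbf 1[(s,t)\ne(+,-)]$ or $\psi(s,t)=e^{|\beta|st}$. In both cases $\det\psi>0$ and $\psi(s,t)=\psi(-t,-s)$. Two copies of the chain that use the same vertices, proposals and uniform acceptance variables preserve the coordinatewise order. We write $\preceq$ for stochastic domination.

**Gadgets.** We use the following theorem of Sly and Sun [SS14, Section 4], in the balanced form described in [CGG+16, Definitions 6–7 and Lemma 9].

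**Proposition 4.1.** *There are $0<\alpha^-<\alpha^+<1$ such that the following holds for every $t$ and $\epsilon>0$. Some bipartite graph of maximum degree at most $\Delta$ has $t$ even and $t$ odd terminals, each of degree at most $\Delta-1$, whose joint Gibbs law is pointwise within a factor $1\pm\epsilon$ of $(Q^++Q^-)/2$. Here $Q^y$ is the product law in which an even terminal is $+$ with probability $\alpha^y$ and an odd terminal is $+$ with probability $1-\alpha^{-y}$.*

For small $\epsilon$ any two terminals are correlated, so all terminals lie in one component. We discard the other components.

Let $H$ be a loopless multigraph of maximum degree at most $D$, whose vertices we call *sites*. Replace each site by a copy of a gadget. In each copy, reserve $kD$ terminals on each side as *ports*. For every edge $ab$ of $H$, match $k$ even ports of $a$ to odd ports of $b$, and $k$ odd ports of $a$ to even ports of $b$. Use each port at most once. The resulting graph $G(H)$ is simple and bipartite, with maximum degree at most $\Delta$.

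Reserve $k'$ further even terminals in each gadget. The *phase* $Y_a$ is $+1$ if at least $k'(\alpha^++\alpha^-)/2$ of them are $+$, and $-1$ otherwise. It is an increasing function of the configuration.

Let $h_a=\sum_{b\sim a}Y_b$, counted with multiplicity. Let $B_a$ be the union of the gadgets of $a$ and its neighbors. Let $\mathcal F_a$ be generated by the spins outside $B_a$ and the phases of all sites other than $a$.

**Lemma 4.2.** *For every $D$, one can choose $k$, $k'$, the gadget and a number $J\ge D+10^5$ so that, for every such $H$ and every site $a$,*
$$\left|\ln\frac{\mu(Y_a=+1\mid\mathcal F_a)}{\mu(Y_a=-1\mid\mathcal F_a)}-2Jh_a\right|<J.\tag{1}$$

*Proof.* Let $z(y,y')>0$ be the mean of $\psi$ for an even terminal drawn from $Q^y$ and an independent odd terminal drawn from $Q^{y'}$. The symmetry of $\psi$ gives $z(+,+)=z(-,-)$. Also $\det z=(\alpha^+-\alpha^-)^2\det\psi>0$. Therefore $(z(y,y')z(y',y))^k$ is proportional to $e^{Jyy'}$, where $J$ is a positive constant times $k$. Choose $k$ so that $J\ge D+10^5$.

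In an isolated gadget, let $\rho(\tau,y)$ be the probability that the ports have values $\tau$ and the phase is $y$. Under $Q^y$, the phase is independent of the ports and equals $y$ with probability tending to 1 as $k'\to\infty$. The number of ports is already fixed. So for large $k'$ and small $\epsilon$,
$$\tfrac13Q^y(\tau)\le\rho(\tau,y)\le\tfrac23Q^y(\tau)\qquad\text{for all }\tau,y.$$

Fix the spins outside $B_a$. The probability of given phases $(y_b)$ in $B_a$ is proportional to $\sum_{(\tau_b)}\prod_b\rho(\tau_b,y_b)\prod_e\psi_e$, where $e$ ranges over the matching edges that meet $B_a$. Replacing each $\rho(\tau_b,y_b)$ by $Q^{y_b}(\tau_b)$ changes the ratio of two such sums by a factor of at most $2^{D+1}<e^J$. After the replacement, the sum is a product of positive factors, one for each edge $e$. Those that depend on $y_a$ have product proportional to $e^{Jy_ah_a}$. ∎

**The majority network.** Our monotone circuits have AND and OR gates of fan-in two and fan-out at most two. Each input has fan-out one, and some inputs may be constants. A *copy gate* is an AND with a constant 1.

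We turn a circuit $\mathcal C$ into a loopless multigraph $\Gamma$ of maximum degree at most 9, whose vertices we call *nodes*.

- A *source* is a path $r_0,r_1,r_2,r_3$ with edge multiplicities $4,3,2$. Its outlet is $r_3$. Each input of $\mathcal C$ becomes a source, which takes the value of that input.
- A gate $g$ becomes two nodes $g^{\rm in},g^{\rm out}$ joined by three edges. Its outlet is $g^{\rm out}$. For each of the two arguments of $g$, one edge joins $g^{\rm in}$ to the outlet of that argument.
- Each $g^{\rm in}$ is also joined by single edges to the outlets of private sources of value 1. There are four of these for an OR gate and two for an AND gate.

Thus $g^{\rm in}$ has degree 9 for OR and 7 for AND. Its private sources and true arguments account for a strict majority of its edges exactly when $g$ is true.

**Clusters.** There is a constant $d\ge2$ such that for every perfect square $W$ we have an explicit symmetric nonnegative integer $W\times W$ matrix $A$, with row sums $d$ and all other eigenvalues at most $d/100$ in absolute value. A fixed power of the Margulis–Gabber–Galil expander works [HLW06]. Put $\eta=10^{-4}$. Separating the constant component of $\mathbf 1_S$ gives
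$$\|A\mathbf 1_S\|_2\le\frac d{36}\sqrt{|S|}\qquad\text{whenever }|S|\le\eta W.\tag{2}$$

Let $H$ have sites $(u,i)$, for $u\in\Gamma$ and $i\in[W]$, with $\Gamma_{uv}A_{ij}$ edges between $(u,i)$ and $(v,j)$. Apply Lemma 4.2 with $D=9d$, and put $G=G(H)$.

The $W$ gadgets over a node form its *cluster*. The node is *on* if at most $\eta W$ of their phases are negative, and *off* if at most $\eta W$ are positive. Each gate or input accounts for $O(W)$ vertices of $G$, and each wire for $O(W)$ edges.

**The initial state.** Let $R$ consist of the nodes $r_0,r_1$ of all sources of value 1. Let $x$ be the largest legal configuration that is $-$ outside the clusters of $R$ and of its neighbors. Explicitly, $x$ is $+$ on these clusters, except that in the hardcore model an even vertex with a neighbor outside them is $-$. Changing an input of $\mathcal C$ changes $x$ only within that input's source.

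## 5 Analysis of the Construction

A *certificate* for $\mathcal C$ is a set of true gates and inputs. It must contain the output gate, both arguments of each of its AND gates, and at least one argument of each of its OR gates. Let $\mathcal E$ be the event that the outlet of the output gate is on.

**Theorem 5.1 (circuit evaluation).** *Fix $\Delta\ge3$ and $\theta>\theta_c(\Delta)$. There is a constant $K$ such that the following hold whenever $W\ge K\ln n$, $|V(G)|\le n$, $X_0=x$ and $N\le n^{10}$.*

1. *If $\mathcal C$ outputs 0, then $\Pr[X_N\in\mathcal E]\le0.1$.*
2. *If $\mathcal C$ has a certificate of size $s$ and $N\ge Kns$, then $\Pr[X_N\in\mathcal E]\ge0.9$.*

*The same gadget and the same $K$ work for all parameters in a neighborhood of $\theta$.*

We prove this in Section 6, after deriving the results of the introduction.

### 5.1 Proof of the main theorem

Put $L=\lfloor cT\rfloor$. We treat degrees up to a constant $\Delta_1=\Delta_1(\delta)$ first, and then larger degrees.

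**Bounded degree.** Let $\mathcal C$ be one variable followed by $L$ copy gates, and take $W=\Theta(\log n)$. The graph has $O(L\log n)\le n$ vertices. When the variable is 1 there is a certificate of size $O(L)$. The variable's source is at distance at least $L$ from the output cluster. For small $c$, Theorem 5.1 and Observation 2.1 give the bound. By compactness, one $c$ works for all $\Delta\le\Delta_1$ and all admissible $\theta$.

**Hardcore model of large degree.** Since $\Delta\theta_c(\Delta)\to e$, we can fix $\Delta_0$ with $(1+\delta)e/(\Delta_0+1)>\theta_c(\Delta_0)$. Let $k=\lfloor(\Delta+1)/(\Delta_0+1)\rfloor$. For $\Delta>\Delta_1$, the number $k\lambda$ lies in a compact subset of $(\theta_c(\Delta_0),\infty)$ that depends only on $\delta$.

Take the preceding graph for degree $\Delta_0$ and fugacity $k\lambda$. Replace every vertex by a $k$-clique and every edge by a complete bipartite graph. The new graph has degree at most $\Delta$ and $O(\Delta L\log n)\le n$ vertices.

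In one step, an empty unblocked clique becomes occupied with probability $k\lambda/(n(1+\lambda))$. An occupied clique is vacated with probability $1/(n(1+\lambda))$. So the clique occupancies follow the chain of fugacity $k\lambda$ with
$$p=\frac{1+k\lambda}{n(1+\lambda)}\ge\frac1n.$$
The preceding argument applies, with constants depending only on $\delta$.

**Ising model of large degree.** Here we follow magnetizations directly. The graph will be bipartite, so we may assume $\beta>0$.

Take indices $u_j,v_j$ for $j\in\mathbb Z_{2L+2}$. For a small constant $\omega>0$, define a symmetric matrix $M$ with nonzero entries
$$M_{u_ju_j}=1,\qquad M_{u_ju_{j\pm1}}=\omega^2,\qquad M_{u_jv_j}=\omega^2/2,\qquad M_{v_jv_j}=1+4\omega^2.$$
Consider vectors $\ell$ with $\ell(u_j)=\omega y_j$ and $\ell(v_j)=\omega z$. Up to $O(\omega^5)$, the entries of $M\ell-\operatorname{artanh}\ell$ at $u_j$ and $v_j$ are
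$$\omega^3\big(y_{j-1}+y_{j+1}+z/2-y_j^3/3\big)\qquad\text{and}\qquad\omega^3\big(4z+y_j/2-z^3/3\big).$$

Call $\ell$ a *floor* if $z=3$, all $y_j\in[-2,1]$, and $y_j>-2$ implies $\max\{y_{j-1},y_{j+1}\}=1$. For a floor, both brackets are at least $1/6$. The *ceiling* has $z=7/2$ and all $y_j=-3/2$. For it, both brackets are at most $-1/8$. Fix $\omega=\omega(\delta)$ so that the exact entries have these signs with margin $\omega^3/10$, and so that the row sums of $M$ are at most $1+\delta$.

Replace $M$ by its bipartite double cover. Floors and the ceiling give the same value to both copies of an index.

Let $d_0$ be a large constant and let $W=\Theta(\log n)$ be even. Replace each index by $W$ vertices. Replace each edge $uv$ by a simple $\lfloor d_0M_{uv}\rfloor$-regular bipartite graph whose second singular value is at most three times the square root of its degree. Double covers of random regular graphs have this property with high probability [Fri08]. Finally, replace each vertex by $k=\lfloor1/(\beta d_0)\rfloor$ nonadjacent twins. Each index now has a cluster of $W'=kW$ vertices. Degrees are at most $(1+\delta)/\beta\le\Delta$, and there are $O(\Delta L\log n)\le n$ vertices.

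Let $m_u$ be the average spin in cluster $u$. By the singular value bound, in every configuration the local field $\beta\sum_{w'\sim w}\sigma_{w'}$ differs from $(Mm)_u$ by at most $\xi$ in mean absolute value over $w$ in that cluster. We can make $\xi$ any positive constant by choosing $d_0$, and then $\Delta_1$, large.

Given that a vertex of cluster $u$ is chosen, the expected change of $W'm_u$ is therefore within $2\xi$ of $f(m_u,(Mm)_u)$, where
$$f(m,h)=\tfrac{1-m}2\min\{1,e^{2h}\}-\tfrac{1+m}2\min\{1,e^{-2h}\}.$$
This function is continuous, increasing in $h$ and decreasing in $m$. It has the sign of $h-\operatorname{artanh}m$. Hence, for small $\xi$, there are constants $\zeta,\kappa\in(0,1)$ with the following property. For every floor $\ell$, the expected change is at least $\kappa$ whenever $m\ge\ell-\zeta$ coordinatewise and $m_u\le\ell_u+2\zeta$.

**Claim 5.2.** *Suppose $W/\ln n$ is at least a sufficiently large constant, and initially $m\ge\ell$ for a floor $\ell$. With probability at least $1-n^{-2}$, we have $m\ge\ell+\zeta$ at every step in $[4\zeta n/\kappa,n^{10}]$. The mirror statement holds for the ceiling.*

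*Proof.* Let $\tau$ be the first step at which $m\ge\ell-\zeta$ fails. Put $\gamma=\kappa/8$ and $\Psi=\exp(-\gamma W'(m_u-\ell_u))$. A step changes $W'm_u$ by at most 2. Before $\tau$, if $m_u\le\ell_u+2\zeta$, a step multiplies $\Psi$ in expectation by at most $1-\gamma\kappa W'/(2n)$. Otherwise the next value of $\Psi$ is at most $2e^{-2\gamma\zeta W'}$. Thus
$$\mathbb E[\Psi_t\mathbf 1_{\tau\ge t}]\le e^{-\gamma\kappa W't/(2n)}+2te^{-2\gamma\zeta W'}.$$
By Markov's inequality, the event $\{\tau\ge t,\ m_u<\ell_u-\zeta\}$ at step $t$ has probability at most $(2t+1)e^{-\gamma\zeta W'}$. For $t\ge4\zeta n/\kappa$, the same bound holds for $\{\tau\ge t,\ m_u<\ell_u+\zeta\}$. Sum over $u$ and $t\le n^{10}$. For the ceiling, reverse the signs. ∎

Choose $x$ with all $m(u_j)\in[-2\omega,-3\omega/2]$ and all $m(v_j)\in[3\omega,7\omega/2]$. It lies below the ceiling. So with high probability $m(u_{L+1})<0$ throughout $[nT,n^{10}]$.

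Obtain $x'$ by setting the clusters of $u_0$ and $u_1$ to $+$. It lies above the floor with $y_0=y_1=1$ and all other $y_j=-2$. Raise $y_2,y_3,\dots$ to 1 in turn, in increments of at most $\zeta/\omega$. This passes through $O(L)$ floors. Applying Claim 5.2 to them in succession shows that, with high probability, $m(u_{L+1})>0$ from step $O(nL)$ to step $n^{10}$. Observation 2.1 completes the proof of Theorem 1.2. ∎

### 5.2 Proof of Corollary 1.3

We first record an inequality that is also used in Section 6. In the hardcore model, the update at $w$ is the heat-bath update. In the Ising model it is a reversible two-state kernel whose flip probabilities sum to a number in $[1/2,1]$. In both cases it is the average of the heat-bath kernel and another kernel that preserves $\mu$.

Let $\nu=g^2\mu$ be a probability measure, with $g\ge0$. Convexity and data processing give
$$\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu P\|\mu)\ \ge\ \frac p2\sum_w\mathbb E_\mu\operatorname{Ent}_w(g^2)\ \ge\ \frac p2\sum_w\mathbb E_\mu\operatorname{Var}_w(g).\tag{3}$$
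The subscript $w$ means conditioning on all other spins. The last step is the standard inequality $\operatorname{Ent}(g^2)\ge\operatorname{Var}(g)$ for $g\ge0$.

For fixed $\Delta$ and $\theta<\theta_c(\Delta)$, Chen, Liu and Vigoda [CLV21] prove that $\operatorname{Ent}_\mu(g^2)\le O(1)\sum_w\mathbb E_\mu\operatorname{Ent}_w(g^2)$. By (3), the chain is within distance $0.01$ of $\mu$ at all times after some $T_0=O(\log n)$. It therefore suffices to run [FHY21] with time $\min\{T,T_0\}$. For $\theta>\theta_c(\Delta)$, combine [FHY21] with Theorem 1.2. ∎

### 5.3 Proof of Theorem 1.4

**Part 1.** We adapt the network and the moving-cut argument of [PR00, DHK+12]. Let $L=\lfloor cT\rfloor$ and $b=L\lceil\log^3T\rceil$. Alice and Bob hold $y,z\in\{0,1\}^b$. Arrange a circuit in columns $0,\dots,L$.

The inputs $y_i$ lie in column 0. Each passes through one copy gate in every column $1,\dots,L-1$. Column $L$ holds the inputs $z_i$ and a balanced formula for the output $\bigvee_i(y_i\wedge z_i)$.

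We add shortcuts whose values are ignored. In each intermediate column, feed the $b$ copy gates into a balanced OR tree. Feed the roots, in column order, into one more balanced OR tree, called the *highway*. Assign each highway gate to the column of its leftmost leaf. Only $O(\log L)$ highway wires cross the gap between any two consecutive columns.

Take $W=\Theta(\log T)$, so that $n=O(bLW)=O(T^2\log^4T)$. The graph $\Gamma$ has diameter $O(\log n)$. In $A$, any two indices are joined by a walk of each length at least $\ln W$. Walks in $\Gamma$ can be lengthened by backtracking, so $H$ has diameter $O(\log n)$. The gadgets are connected and of constant size, so the same holds for $G$.

A true output has a certificate of size $O(L+\log b)$. For small $c$, Theorem 5.1 shows that simulating time $T$ decides whether $y$ and $z$ intersect, with error at most $0.35$.

Suppose the simulation takes $r<L/2$ rounds. Using shared randomness, Alice and Bob maintain the following invariant. After round $i$, Alice knows the states of all vertices in columns up to $L-1-i$, and Bob knows those in columns from $i+1$ onward.

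For the next round, Alice lacks only the messages sent from columns at least $L-i$ to columns at most $L-2-i$. These use highway wires crossing one gap, and Bob can compute them. The same holds with the roles reversed. Each round therefore costs $O(W\log L\log n)=O(\log^3T)$ bits, and at the end Bob knows the answer. Set disjointness needs $\Omega(b)$ bits [KS92], so $r=\Omega(L)$.

**Part 2.** Double-rail logic and trees of copy gates turn a circuit of size $S$ into one of our form, of size $O(S)$. Take $W=\Theta(\log S)$ and $T=\Theta(S)$ with large enough constants. Then $n=O(S\log S)$. The gadget is a fixed finite graph and $A$ is explicit, so $G$ and $x$ can be built in polylogarithmic depth. Simulate time $T$ and test $\mathcal E$. By Theorem 5.1, this returns the circuit's value with probability at least $0.65$. ∎

## 6 The Entropy Budget

It remains to prove Theorem 5.1. We may assume that $n$ is large and $W\ge10^5\ln n$.

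For a set $U$ of nodes, let $\overline U$ consist of $U$ and its neighbors in $\Gamma$. Let $\mu_U$ be $\mu$ conditioned on all spins outside the clusters of $\overline U$ being $-$. Let $P_U$ be the chain that skips updates outside these clusters. We use three facts.

- $P_U$ is reversible for $\mu_U$, and (3) holds for this pair.
- Inequality (1) holds under $\mu_U$ for every site $a$ over $U$, because the conditioning does not touch $B_a$.
- If $U\subseteq U'$, $\nu\preceq\nu'$ and $\nu$ is supported within the support of $\mu_U$, then the monotone coupling gives
$$\nu P_U^t\preceq\nu'P_{U'}^t.\tag{4}$$

Call $U$ *stable* if each of its nodes sends a strict majority of its edges into $U$. Let $\pi_U$ be $\mu_U$ conditioned on all nodes of $U$ being on. This event has positive probability by (1).

**Lemma 6.1 (storage).** *If $U$ is stable and $t\le n^{10}$, then $\|\pi_UP_U^t-\pi_U\|_{TV}\le1/n$. The same holds with all signs reversed.*

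For a probability measure $\nu=g^2\mu_U$ with $g\ge0$, put $I_w(\nu)=\mathbb E_{\mu_U}\operatorname{Var}_w(g)$.

**Lemma 6.2 (switching).** *Suppose that $v\in U$ sends a strict majority of its edges into a set $Z\not\ni v$. For every such $\nu$,*
$$\nu(\text{all of }Z\text{ is on, and }v\text{ is not on})\le2e^{-\eta W/2}+\frac{O(1)}W\sum_wI_w(\nu),$$
*where $w$ ranges over the clusters of $v$ and its neighbors.*

### 6.1 Proof of Theorem 5.1

**Output 0.** Let $F$ consist of all nodes of false gates and false sources. It is stable. Indeed, a false OR gate has 5 of the 9 edges at $g^{\rm in}$ inside $F$, and a false AND gate has at least 4 of 7. The other nodes are immediate.

The sets $\overline F$ and $\overline R$ are disjoint, so $x$ is $-$ on the clusters of $\overline F$. Hence $x$ lies below every configuration that is $+$ outside these clusters. By the sign-reversed forms of (4) and Lemma 6.1, all of $F$ is off at step $N$ with probability at least $1-1/n$.

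**Output 1.** Let $U$ consist of the nodes of the certificate and of the private sources of its gates. Then $|\overline U|=O(s)$, and $R'=R\cap U$ is stable.

The nodes of $U\setminus R'$ can be ordered so that each sends a strict majority of its edges to $R'$ and earlier nodes. First list $r_2,r_3$ for each source. Then list $g^{\rm in},g^{\rm out}$ for each gate in topological order.

Put $\pi=\pi_{R'}$ and $\nu_t=\pi P_U^t$. The measure $\mu_U$ has $O(sW)$ free spins, so each configuration in its support has probability at least $e^{-O(sW)}$. Thus $\mathrm{KL}(\nu_0\|\mu_U)=O(sW)$. Summing (3) over the first $Kns$ steps, we find some $t\le Kns\le N$ with
$$\sum_wI_w(\nu_t)=O(W/K).$$

By (4) and Lemma 6.1, all of $R'$ is on with $\nu_t$-probability at least $1-1/n$. If $R'$ is on but some node of $U$ is not, consider the first such node in our order. Apply Lemma 6.2 to each candidate, taking $Z$ to be $R'$ together with the earlier nodes. Each vertex $w$ occurs in at most ten of the sums. For large $K$ we obtain
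$$\nu_t(\mathcal E^c)\le1/n+2ne^{-\eta W/2}+O(1/K)\le0.05.$$

We now pass from this particular $t$ to the prescribed $N$. The configuration $x$ dominates every configuration in the support of $\pi$. Applying (4) twice gives
$$\pi P_{R'}^{N-t}P_U^t\preceq\delta_xP^N.$$
By Lemma 6.1, the left side is within $1/n$ of $\pi P_U^t=\nu_t$. The event $\mathcal E$ is increasing, so $\Pr[X_N\in\mathcal E]\ge0.95-1/n\ge0.9$.

**Nearby parameters.** Once the gadget and $J$ are fixed, (1) is a strict inequality concerning finitely many local arrangements and boundary values. It therefore persists under small changes of $\theta$. The parameter otherwise enters only through the initial entropy bound and the finitely many Poincaré constants used below. These are locally bounded in $\theta$. ∎

### 6.2 Proof of Lemma 6.1

We use a Peierls argument. Fix $u\in U$ and a configuration in which all of $U$ is on. Consider the subgraph of $H$ induced by the negative sites over $U$. Let $S$ be the union of its components that meet cluster $u$, and let $S_v$ be the part of $S$ in cluster $v$. By (2), the number of edge ends at $S$ whose other end is also in $S$ is
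$$\sum_{v,v'}\Gamma_{vv'}\langle\mathbf 1_{S_v},A\mathbf 1_{S_{v'}}\rangle\le\frac d{36}\sum_{v,v'}\Gamma_{vv'}\sqrt{|S_v||S_{v'}|}\le\frac d4|S|.$$

By stability, each site of $S$ has at least $d$ more edges to sites over $U$ than to other sites. Every neighbor of $S$ that lies over $U$ and outside $S$ is positive. Making $S$ positive therefore raises $\Phi=\sum_{ab\in E(H)}Y_aY_b$ by at least $2(d-d/4)|S|\ge2|S|$.

Flip the sites of $S$ one at a time. By (1), a flip that changes $\Phi$ by $\varphi$ multiplies the $\mu_U$-probability of the phase vector by at least $e^{J\varphi-J}$. The total gain is at least $e^{J|S|}$. The final vector still has all of $U$ on, and for fixed $S$ the map is injective. So each possible set $S$ occurs with $\pi_U$-probability at most $e^{-J|S|}$.

There are at most $2^W2^{Dj}$ possible sets of size $j$. To specify one, give its intersection with cluster $u$, and then record which neighbors belong to it during a breadth-first search. Since $J\ge D+10^5$,
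$$\pi_U(\text{cluster }u\text{ has at least }\eta W/2\text{ negative sites})\le2^W\sum_{j\ge\eta W/2}(2^De^{-J})^j\le e^{-W}.$$

Modify $P_U$ to reject any move after which some node of $U$ is not on. By reversibility, the modified chain preserves $\pi_U$. One update changes at most one phase, so such a rejection requires a cluster with at least $\eta W/2$ negative sites. Started from $\pi_U$, the two chains thus separate within $t$ steps with probability at most $tne^{-W}\le1/n$. The argument is unchanged when signs are reversed. ∎

### 6.3 Proof of Lemma 6.2

Let $\mathcal Z$ be the event that all of $Z$ is on. We first show that, on $\mathcal Z$,
$$h_a\ge1\quad\text{for all but at most }\eta W/4\text{ sites }a\text{ of cluster }v.\tag{5}$$
Let $b_a$ count the edges from $a$ to negative sites over $Z$. The majority assumption gives $h_a\ge d-2b_a$. By (2) and the triangle inequality, $\|b\|_2\le9\cdot\frac d{36}\sqrt{\eta W}$. So at most $\eta W/4$ sites have $b_a\ge d/2$, which proves (5).

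Let $m$ be the number of negative sites in cluster $v$. Define
$$\phi=\mathbf 1_{\mathcal Z}\min\{1,e^{m-\eta W}\}.$$
The probability to be bounded is at most $\nu(\phi)$. For a site $a$ of cluster $v$, let $\phi_a$ be the value of $\phi$ with $Y_a$ set to $-1$. Then $\phi_a$ is $\mathcal F_a$-measurable, and $\phi_a\le\min\{1,e\phi\}$.

Expectations and variances below are under $\mu_U$. On the $\mathcal F_a$-measurable event $\{h_a\ge1\}$, inequality (1) gives $\mu_U(Y_a=-1\mid\mathcal F_a)\le e^{-J}$. Put $\bar g=\mathbb E[g\mid\mathcal F_a]$. From $g^2\le2\bar g^2+2(g-\bar g)^2$ we get, on that event,
$$\mathbb E[g^2\mathbf 1_{Y_a=-1}\mid\mathcal F_a]\le2e^{-J}\,\mathbb E[g^2\mid\mathcal F_a]+2\operatorname{Var}(g\mid\mathcal F_a).$$
Multiply by $\phi_a\mathbf 1_{h_a\ge1}$, take expectations, and sum over the cluster:
$$\nu\big(\phi\cdot\#\{a:Y_a=-1,\ h_a\ge1\}\big)\le2e^{1-J}W\nu(\phi)+2\sum_a\mathbb E\operatorname{Var}(g\mid\mathcal F_a).$$

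If $\mathcal Z$ holds and $m\ge\eta W/2$, then by (5) the count on the left is at least $\eta W/4$. Otherwise $\phi\le e^{-\eta W/2}$. The left side is therefore at least $\frac{\eta W}4\big(\nu(\phi)-e^{-\eta W/2}\big)$. Since $2e^{1-J}\le\eta/8$, rearranging gives
$$\nu(\phi)\le2e^{-\eta W/2}+\frac{16}{\eta W}\sum_a\mathbb E\operatorname{Var}(g\mid\mathcal F_a).$$

Finally, $B_a$ has bounded size, and the heat-bath chain on it is irreducible under every legal boundary condition. There are only finitely many such chains, so they share a Poincaré constant. Conditioning on less can only increase the expected variance. Hence
$$\mathbb E\operatorname{Var}(g\mid\mathcal F_a)\le\mathbb E\operatorname{Var}(g\mid\text{spins outside }B_a)\le O(1)\sum_{w\in B_a}I_w(\nu).$$
Each vertex belongs to at most $D+1$ of the sets $B_a$, and the lemma follows. ∎

## References

- [CGG+16] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *JCSS*, 2016. arXiv:1311.4451.
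- [CLV21] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*, 2021.
- [DHK+12] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, R. Wattenhofer. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*, 2012.
- [FHY21] W. Feng, T. P. Hayes, Y. Yin. Distributed Metropolis sampler with optimal parallelism. *SODA*, 2021. arXiv:1904.00943.
- [Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs AMS*, 2008.
- [FSY17] W. Feng, Y. Sun, Y. Yin. What can be sampled locally? *PODC*, 2017. arXiv:1702.00142.
- [GPV88] M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 1988.
- [HLW06] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
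- [Hol71] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.*, 1971.
- [KS92] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- [LY22] H. Liu, Y. Yin. Simple parallel algorithms for single-site dynamics. *STOC*, 2022. arXiv:2111.04044.
- [MG96] J. Machta, R. Greenlaw. The computational complexity of generating random fractals. *J. Stat. Phys.*, 1996. arXiv:cond-mat/9503170.
- [Moo97] C. Moore. Majority-vote cellular automata, Ising dynamics, and P-completeness. *J. Stat. Phys.*, 1997. arXiv:cond-mat/9701118.
- [Pip85] N. Pippenger. On networks of noisy gates. *FOCS*, 1985.
- [PR00] D. Peleg, V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM J. Comput.*, 2000.
- [Sly10] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
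- [SS14] A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014. arXiv:1203.2602.
- [vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
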